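# Concentration effects in the controlled harmonic map equation: relaxation theory and a converse of Noether's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relax the $L^1$ cost of the control in the state equation $\tau(y)=u$. Here $\tau(y)$ is the tension field of a map from a bounded open subset of $\mathbb R^n$, $n\ge3$, into a closed simply connected manifold $N$. Under a spanning condition on the harmonic spheres of $N$, the relaxed cost for weak $W^{1,2}$ convergence is the total variation of the divergence of the Noether current if $\Delta y$ is a finite measure, and is infinite otherwise. The condition holds for every metric on $S^2$, every ellipsoid of dimension at least two, and every Kähler metric on a complex projective space. Under the same condition, every finite-energy map whose Laplacian is a finite measure is a weak limit of weakly harmonic maps if and only if $N$ has no nonzero Killing field. This description of the weak limits holds for an open dense set of metrics on every closed simply connected manifold of dimension at least two.

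**Key words.** Optimal control, concentrations, critical growth, relaxation, harmonic maps, Killing fields.

**AMS subject classification.** 49J45, 58E20, 49J20, 35B27.

## 1 Motivation – examples

Kružík and Roubíček [14] relaxed control problems with concentrations by means of DiPerna–Majda measures [7]. They excluded terms of critical growth that interact nonadditively with the state. Such terms were later treated for integral functionals in [11] and for ordinary differential equations in [10]. In several variables, the basic state equation of this kind is

$$\tau(y):=\Delta y-A(y)(\nabla y,\nabla y)=u,\qquad y:\Omega\subset\mathbb R^n\to N, \tag{1}$$

where $A$ is the second fundamental form of a closed manifold $N\subset\mathbb R^L$. Solutions in $W^{1,2}$ with $u=0$ are the weakly harmonic maps. We ask how much of the cost $\int|u|\,dx$ survives weak convergence of the states when $n\ge3$.

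**1.1 Example.** If $N$ is the round $S^2$, then (1) is equivalent to $\operatorname{div}(y\times\nabla y)=y\times u$. The left-hand side is weakly continuous. Hence the cost is lower semicontinuous, and weak limits of weakly harmonic maps are weakly harmonic [4, 20].

**1.2 Example.** Let $N$ be a nonround ellipsoid of revolution about the third axis, with equatorial radius one. One conservation law remains. By Theorem 3.1, if $\Delta y$ is a finite measure, the relaxed cost is

$$|\operatorname{div}(y_1\nabla y_2-y_2\nabla y_1)|(\Omega).$$

Thus forces along the meridians cost nothing after relaxation.

**1.3 Example.** Let $N\subset\mathbb R^3$ be an ellipsoid with three different axes, however close to each other. By Theorem 3.2, every smooth map $\bar\Omega\to N$ is a weak $W^{1,2}$ limit of weakly harmonic maps with the same boundary values.

Weak limits of weakly harmonic maps are known to be weakly harmonic for $n=2$ [9] (see also [1]), for homogeneous targets [9, 21], and for stationary maps [15]. The general case is the case $p=2$ of Question A in [22]. Example 1.3 gives a negative answer, but our aim is to find exactly which information passes to the limit. For the targets considered here, the relaxed cost consists of the conservation laws given by Noether's theorem and nothing else.

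Several ideas are borrowed. Section 4 uses the critical scaling of Cioranescu and Murat [5], and the final iteration is in the spirit of convex integration [6]. Thin tubes carrying harmonic spheres go back to [3]. They underlie Rivière's everywhere discontinuous maps into the round sphere [18]; see [24] for a recent example with constant trace. Long necks attached to bubbles are familiar from [16], and lattice sums of dipoles from [17].

The main new construction is in Section 5. A suitably tuned lattice of holomorphic and antiholomorphic bubbles transfers a force between distant points of the domain at negligible cost. A Hahn–Banach argument in Section 6 then produces Killing fields. Sections 2 and 3 contain the notation and the results, and Section 7 verifies the spanning condition in examples.

## 2 Tension, Noether currents and harmonic spheres in brief

Throughout, $n\ge3$ and $\Omega\subset\mathbb R^n$ is nonempty, bounded and open. The manifold $N\subset\mathbb R^L$ is smooth, closed and connected, has dimension $m\ge2$, and carries the induced metric. Let $\Pi$ be the nearest-point projection onto $N$, and put $P=D\Pi$ and $A=D^2\Pi$ on $N$. Define

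$$\mathcal Y=\{y\in W^{1,2}(\Omega;N);\ \Delta y\text{ is a finite measure}\},\qquad \mathcal Y^1=\{y\in\mathcal Y;\ \Delta y\in L^1\}.$$

If $z\in W^{1,2}$ takes values near $N$ and $\Delta z\in L^1$, the chain rule gives

$$\tau(\Pi(z))=R_1(z)\Delta z+R_2(z)(\nabla z,\nabla z), \tag{2}$$

with smooth $R_1,R_2$ and $R_1=P$ on $N$. Consequently, for an $N$-valued $V$ and a uniformly small $G$,

$$|\tau(\Pi(V+G))-\tau(V)-P(V)\Delta G|\le C|G|\big(|\tau(V)|+|\nabla V|^2+|\Delta G|\big)+C|\nabla G|\big(|\nabla V|+|\nabla G|\big). \tag{3}$$

Let $\mathcal K$ be the space of Killing fields of $N$, with the maximum norm. Put

$$\Phi_{\mathcal K}(p,v)=\max\{X(p)\cdot v;\ X\in\mathcal K,\ \|X\|\le1\}.$$

The *Noether current* of $y$ is the $\mathcal K^*$-valued vector field $j(y):X\mapsto X(y)\cdot\nabla y$.

We use two standard facts [2, 8]. A $W^{1,2}$ function has Lebesgue points outside a set of zero capacity, and we always take this representative. A finite measure in $W^{-1,2}$ vanishes on such sets and acts on $W_0^{1,2}\cap L^\infty$ by integration. For $y\in\mathcal Y$ these facts give $\tau(y)=P(y)\Delta y$ and $\operatorname{div}(X(y)\cdot\nabla y)=X(y)\cdot\tau(y)$. Hence, with total variation taken in the norm of $\mathcal K^*$,

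$$|\operatorname{div}j(y)|(\Omega)=\int_\Omega\Phi_{\mathcal K}\Big(y,\frac{d\tau(y)}{d|\tau(y)|}\Big)\,d|\tau(y)|. \tag{4}$$

A *harmonic sphere* is a nonconstant harmonic map $\omega:S^2=\mathbb C\cup\{\infty\}\to N$. It is a conformal immersion outside finitely many branch points. Every simply connected $N$ contains one [19]. The linearization $L_\omega$ of $\tau$ at $\omega$ is a self-adjoint elliptic operator on $\omega^*TN$, and the elements of its kernel are the *Jacobi fields*. We call a Jacobi field *normal* if it is everywhere orthogonal to the range of $d\omega$.

Let $\mathcal D$ be the smallest closed subset of $TN$ with the following properties:

1. $\mathcal D$ is invariant under the geodesic flow $\phi_t$, $t\in\mathbb R$.
2. Each $\mathcal D\cap T_pN$ is a linear subspace.
3. For every harmonic sphere $\omega$ and every $z\in S^2$, the set $\mathcal D$ contains all $v\in T_{\omega(z)}N$ such that $v\cdot J(z)=0$ for every normal Jacobi field $J$.

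In particular, $\mathcal D$ contains all vectors tangent to harmonic spheres. Our spanning condition is

$$\mathcal D=TN. \tag{H}$$

Finally, $\Gamma<0$ denotes the fundamental solution in $\mathbb R^n$, so that $\Delta\Gamma=\delta_0$. The symbol $\zeta$ denotes a smooth radial cutoff supported in $B_1$ and equal to one on $B_{1/2}$. We also put $\eta_\delta(r)=\vartheta(\log r/\log\delta)$, where $\vartheta:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. As a radial function on $\mathbb R^k$, $k\ge2$, it satisfies

$$\int|\Delta\eta_\delta|+|\nabla\eta_\delta|^2\to0\qquad\text{as }\delta\to0. \tag{5}$$

## 3 The control problem and its relaxation

Given $y_D\in\mathcal Y^1$ and a bounded Carathéodory function $a$, consider

$$\text{(P)}\qquad\text{minimize }\int_\Omega a(x,y)+|u|\,dx\quad\text{subject to }\tau(y)=u,\quad y\in\mathcal Y^1,\quad y-y_D\in W^{1,2}_0 .$$

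The first term is weakly continuous. The relaxation of the second is

$$\bar I(y)=\inf\Big\{\liminf_{k\to\infty}\int_\Omega|\tau(y_k)|\,dx;\ y_k\in\mathcal Y^1,\ y_k-y\rightharpoonup0\text{ in }W_0^{1,2}\Big\}.$$

**3.1 Theorem.** *Let $n\ge3$, and let $N$ be simply connected and satisfy (H). Then, for $y\in W^{1,2}(\Omega;N)$,*

$$\bar I(y)=\begin{cases}|\operatorname{div}j(y)|(\Omega)&\text{if }y\in\mathcal Y,\\+\infty&\text{otherwise.}\end{cases}$$

Under these assumptions, (P) therefore has the same infimum as

$$\text{(RP)}\qquad\text{minimize }\int_\Omega a(x,y)\,dx+|\operatorname{div}j(y)|(\Omega)\quad\text{subject to }y\in\mathcal Y,\quad y-y_D\in W_0^{1,2}.$$

We call $N$ *flexible* if $\mathcal Y$ is exactly the set of weak $W^{1,2}$ limits of sequences of weakly harmonic maps $\Omega\to N$.

**3.2 Theorem.** *Let $n\ge3$, and let $N$ be simply connected and satisfy (H). Then $N$ is flexible if and only if $\mathcal K=\{0\}$. In that case each $y\in\mathcal Y$ is the weak limit of weakly harmonic maps $y_k$ with*

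$$y_k-y\in W^{1,2}_0,\qquad\int_\Omega|\nabla(y_k-y)|^2dx\le C(N,n)\,|\tau(y)|(\Omega). \tag{6}$$

The bound (6) is sharp up to the constant. Indeed, if weakly harmonic maps $y_k$ converge weakly to $y$, then

$$A(y_k)\big(\nabla(y_k-y),\nabla(y_k-y)\big)\to\tau(y)\quad\text{in distributions.} \tag{7}$$

Since $\Delta y_k$ is bounded in $L^1$, the gradients also converge in measure. So $\tau(y)$ is produced by concentrations alone.

**3.3 Theorem.** *Condition (H) holds for*

*(a) every metric on $S^2$;*

*(b) every ellipsoid of dimension $m\ge2$;*

*(c) every Kähler metric on a rationally connected projective manifold, such as $\mathbb CP^k$;*

*(d) every three-manifold containing a harmonic sphere that is not totally geodesic.*

*Moreover, for each $n\ge3$ and each closed simply connected manifold of dimension $m\ge2$, the flexible metrics contain an open dense set in the $C^\infty$ topology.*

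**3.4 Corollary.** *Under the assumptions of Theorem 3.1, $\bar I$ vanishes only on weakly harmonic maps if and only if $N$ is homogeneous. For a metric on $S^2$, the functional $\int|\tau(y)|\,dx$ is sequentially weakly lower semicontinuous on $\mathcal Y^1$ if and only if the metric is round.*

Two points remain open. We do not know whether every closed simply connected manifold satisfies (H). When $\mathcal K\ne\{0\}$, we do not prove that the infimum defining $\bar I$ is attained.

## 4 Approximation by concentrating cells

A *cell with charge* $v\in T_pN$ is a smooth map $U:\mathbb R^n\to N$ such that

$$|D^i(U-p-\Gamma v)(x)|\le C|x|^{1-n-i}\qquad\text{for }|x|\ge1,\ i=0,1,2.$$

This notion does not depend on the embedding or on the metric. Since $n\ge3$, a cell satisfies $|\Delta U|+|\nabla U|^2\le C(1+|x|)^{-n-1}$. For $\lambda\ge0$ put

$$\Phi_\lambda(v)=\inf\Big\{\int_{\mathbb R^n}|\tau(U)|+\lambda|\nabla U|^2\,dx;\ U\text{ is a cell with charge }v\Big\},\qquad\Phi=\Phi_0 .$$

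Let $\gamma$ be a geodesic and let $\rho\in C_c^\infty$ be radial and nonnegative with integral one. Then

$$U=\gamma(\Gamma*\rho)\quad\text{has charge }\gamma'(0)\text{ and tension }\rho\,\gamma'(\Gamma*\rho). \tag{8}$$

In particular $\Phi(v)\le|v|$. The results of this section are the next two propositions.

**4.1 Proposition.** *Let $y\in\mathcal Y^1$ and $\lambda,\varepsilon>0$. There is $y'\in\mathcal Y^1$, equal to $y$ outside a compact subset of $\Omega$, such that $\|y'-y\|_{L^2}<\varepsilon$ and*

$$\int_\Omega|\tau(y')|+\lambda|\nabla(y'-y)|^2\,dx\le\int_\Omega\Phi_\lambda(\tau(y))\,dx+\varepsilon .$$

**4.2 Proposition.** *For $y\in\mathcal Y$ there are $y_k\in\mathcal Y^1$ with $y_k-y\to0$ strongly in $W_0^{1,2}$ and*

$$\limsup\int_\Omega|\tau(y_k)|\le|\tau(y)|(\Omega),\qquad\limsup|\operatorname{div}j(y_k)|(\Omega)\le|\operatorname{div}j(y)|(\Omega).$$

We first record four operations on cells.

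*(O1) Scaling.* Replacing $U$ by $U(\cdot/r)$ multiplies the charge and the integrals of $|\tau(U)|$ and $|\nabla U|^2$ by $r^{n-2}$.

*(O2) Changing the charge.* For $v'\in T_{p'}N$ close to $v$, the map
$$\Pi\big(U+(1-\zeta(\cdot/2R))(p'-p+\Gamma(v'-v))\big)$$
is a cell with charge $v'$ that equals $U$ on $B_R$. Both integrals converge to those of $U$ as $v'\to v$, by (2) and dominated convergence.

*(O3) Addition.* Let $U_1,U_2$ have charges $v_1,v_2\in T_pN$. For $b\in\mathbb R^n$ large, the map
$$\Pi\Big(p+\big(1-\zeta(\tfrac{x-b}{2R})\big)(U_1(x)-p)+\big(1-\zeta(\tfrac x{2R})\big)(U_2(x-b)-p)\Big)$$
is a cell with charge $v_1+v_2$. It contains exact copies of $U_1|_{B_R}$ and $U_2|_{B_R}$. Apply (3) on the two half-spaces of points nearer to $0$ and to $b$. This shows that both integrals tend to the sums of the original ones as $|b|\to\infty$.

*(O4) Removing the homotopy class.* A cell represents an element of $\pi_n(N,p)$. Represent the opposite element by a map that is constant outside a ball, shrink it by (O1), and add it by (O3). We obtain a null-homotopic cell with the same charge and the same restriction to $B_R$. Both integrals change arbitrarily little.

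Thus $\Phi_\lambda$ is upper semicontinuous on $TN$ and sublinear on each fibre, and $\Phi_\lambda\downarrow\Phi$ as $\lambda\downarrow0$.

**4.3 Lemma.** *Let $y\in\mathcal Y^1$, and let $x_0$ be a Lebesgue point of $y$, $\nabla y$, $|\nabla y|^2$ and $\Delta y$. Let $U$ be a null-homotopic cell with charge $v=\tau(y)(x_0)$, and let $\varepsilon>0$. For every sufficiently small ball $B=B_\ell(x_0)$ there is $y_\ell\in\mathcal Y^1$, equal to $y$ outside a compact subset of $B$, with*

$$\frac1{|B|}\int_B|\tau(y_\ell)|\le\int|\tau(U)|+\varepsilon,\qquad\frac1{|B|}\int_B|\nabla(y_\ell-y)|^2\le\int|\nabla U|^2+\varepsilon,\qquad\frac1{|B|}\int_B|y_\ell-y|^2\le\varepsilon .$$

*If $y$ is smooth and $R$ is given, then $y_\ell$ can be chosen smooth, with $y_\ell(x_0+rx)=U(x)$ for $|x|\le R$, where $r^{n-2}=|B|$.*

*Proof.* Let $x_0=0$ and $p=y(0)$. Choose a smooth homotopy $U_s$ from $U_0\equiv p$ to $U_1=U$ such that $U_s=\Pi(p+s(U-p))$ for large $|x|$. Choose a radial $\chi\in C_c^\infty(B_1)$ with integral $|B_1|$ that is close to one in $L^1(B_1)$. By Newton's theorem,
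$$\psi=|B_1|(1-\zeta)\Gamma-\Gamma*\chi$$
belongs to $C_c^\infty(B_1)$. Define

$$W_s(x)=\zeta(x/\ell)\big(U_s(x/r)-p\big)+s\ell^2\psi(x/\ell)v,\qquad y_\ell(x)=\Pi\big(y(x)+W_{s(y(x))}(x)\big).$$

Here $s:\mathbb R^L\to[0,1]$ is smooth, equals one on a ball $B'$ about $p$, and is supported close to $p$. Since $p+W_s$ lies within $O(\ell^2)$ of $N$, the map $y_\ell$ is well defined.

Put $k(x)=1+r^{-2}(1+|x|/r)^{-n-1}$. For $i\le2$,

$$|\partial_s^iW_s|\le C,\qquad|\nabla\partial_s^iW_s|^2+|\Delta\partial_s^iW_s|\le Ck,\qquad\int_Bk\le C\ell^n .$$

Let $E=\{y\notin B'\}$ and $e=|y-p|+1_E(1+|\nabla y|^2+|\Delta y|)$. The averages of $e$ over balls shrinking to $0$ tend to zero. As $k$ is radially decreasing, $\int_Bke=o(\ell^n)$. On $E$, all three integrands in the lemma are bounded by $Cke$, so we may ignore $E$. Fix $\kappa\in(0,1/2)$.

On $B_{\kappa\ell}\setminus E$, apply (3) with $V=U(\cdot/r)$ and $G=y-p+\ell^2\psi(\cdot/\ell)v$. From $|\nabla V|\le Cr^{n-2}|x|^{1-n}$ we get $\int_B|\nabla V|(1+|\nabla y|)=O(\ell^{n+1})$. Therefore

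$$\int_{B_{\kappa\ell}\setminus E}|\tau(y_\ell)-\tau(V)|+|\nabla(y_\ell-y)-\nabla V|^2+|y_\ell-y|^2\le(C\kappa^n+o(1))\ell^n,$$

with $C$ independent of $\kappa$.

On $B\setminus B_{\kappa\ell}$ we have, uniformly,
$$W_1=O(\ell^2),\qquad\nabla W_1=O(\ell),\qquad\Delta W_1=-\chi(\cdot/\ell)v+o(1).$$
Apply (3) with $V=y$ and $G=W_1$. The integral of $|\tau(y_\ell)|$ over this region is at most $(|v|\,\|1-\chi\|_{L^1(B_1)}+o(1))\ell^n$, and the other two integrals are $o(\ell^n)$. Choosing $\chi$, $\kappa$ and $\ell$ in this order proves the estimates.

If $y$ is smooth, then $y_\ell(r\,\cdot)\to U$ in $C^2_{\rm loc}$. Interpolating between these two maps with $\zeta(\cdot/2R)$ and projecting to $N$ changes the integrals by $o(r^{n-2})$. ∎

*Proof of Proposition 4.1.* Almost every point of $\Omega$ is admissible in Lemma 4.3 and is a Lebesgue point of $\Phi_\lambda(\tau(y))$. At each such point choose, by (O4), a null-homotopic cell that is almost optimal for $\Phi_\lambda$. Vitali's theorem gives finitely many disjoint balls to which the lemma applies and outside which $\int|\tau(y)|$ is as small as we wish. Modify $y$ in these balls. ∎

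*Proof of Proposition 4.2.* Put $\mu=\tau(y)$. The potential $|\Gamma|*|\mu|$ is finite outside a set of zero capacity, hence $|\mu|$-almost everywhere. By Egorov's theorem, $\mu=\sum_i\mu_i$, where the $\mu_i$ are the restrictions of $\mu$ to disjoint compact sets $K_i\subset\Omega$ and

$$\int_{B_s(x)}|\Gamma(x-z)|\,d|\mu_i|(z)\to0\qquad\text{as }s\to0,$$

uniformly for $x\in K_i$. Comparing $x$ with a nearest point of $K_i$ makes this convergence uniform on $\mathbb R^n$. Thus $\Gamma*\mu_i$ is bounded and uniformly continuous, and its gradient is in $L^2$.

Let $\rho_\delta$ be a radial mollifier. The function $w_i=\rho_{\delta_i}*\Gamma*\mu_i-\Gamma*\mu_i$ vanishes outside the $\delta_i$-neighbourhood of $K_i$. We can choose the $\delta_i$ so that $w=\sum w_i$ is arbitrarily small in $L^\infty\cap W^{1,2}_0$. With $f=\sum\rho_{\delta_i}*\mu_i$, we have

$$\Delta(y+w)=A(y)(\nabla y,\nabla y)+f,\qquad\|f\|_{L^1}\le|\mu|(\Omega).$$

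By (2), $y'=\Pi(y+w)$ belongs to $\mathcal Y^1$, and $\tau(y')-P(y)f$ is small in $L^1$. Finally, sublinearity gives

$$\int\Phi_{\mathcal K}(y,f)\,dx\le\sum_i\iint\rho_{\delta_i}(x-z)\,\Phi_{\mathcal K}\Big(y(x),\frac{d\mu}{d|\mu|}(z)\Big)\,dx\,d|\mu_i|(z).$$

The right-hand side tends to (4), because $|\mu|$-almost every $z$ is a Lebesgue point of $y$. ∎

## 5 Transfer of forces by harmonic spheres

The next proposition cancels a tension of the form $-\operatorname{div}M$. Its essential feature is that $M$ costs nothing where $h$ is constant, however large $M$ is there.

**5.1 Proposition.** *For every harmonic sphere $\omega$ there is a constant $C_\omega$ with the following property. Let $O\subset\mathbb R^n$ be bounded and open, $h\in C^\infty(O;[-1,1])$, $M\in C_c^\infty(O;\mathbb R^n)$ and $\varepsilon>0$. Then there is a smooth $V:O\to N$, equal to $\omega\circ h$ outside a compact set, such that*

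$$\int_O|\tau(V)|\le C_\omega\int_O\big(|\Delta h+\operatorname{div}M|+|\nabla h|^2+|M||\nabla h|\big)+\varepsilon . \tag{9}$$

*Proof.* We may assume that the right-hand side is finite.

*Step 1: reduction to blocks.* After a rigid motion, write $x=(x_1,\tilde x)$. Let $D\subset\mathbb R^{n-1}$ be a smooth convex body with two parallel flat faces. For $\tilde x\notin D$, let $d$ be the distance from $\tilde x$ to $D$, let $t\in\partial D$ be the nearest point, and put $z=x_1+id$. Then $(z,t)$ are smooth coordinates. With the complex bilinear product,

$$\nabla z\cdot\nabla z=0,\qquad\nabla z\cdot\nabla\bar z=2,\qquad\nabla z\cdot\nabla t=0 .$$

Moreover, $\Delta d=0$ over the flat faces. A *block* is a field

$$M=-4\pi\chi e_1,\qquad\chi=\chi_1(z)\chi_2(t),$$

where $0\le\chi_1\in C_c^\infty(\{\operatorname{Im}z>0\})$, and $0\le\chi_2\in C^\infty(\partial D)$ is supported in the flat faces. Its *carrier* is $\operatorname{supp}\chi_1\times\partial D$.

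Consider the convex set $\{|x_1|\le1,\ d\le d_0\}$. If $D$ is very thin and very wide compared with $d_0$, the points over the flat faces fill all but a small fraction of this set. By Vitali's theorem we can almost exhaust $\{M\ne0\}$ with small disjoint copies of it, aligned with $M$. So the given $M$ is a limit in every $L^q$, $q<\infty$, of finite sums $M'$ of blocks with disjoint carriers in $\operatorname{supp}M$.

The smooth functions $\psi=\Gamma*\operatorname{div}(M-M')$ tend to zero uniformly and in $W^{1,2}(O)$. Take $\zeta_0\in C_c^\infty(O)$ equal to one near $\operatorname{supp}M$. Replacing $(h,M)$ by $(h+\zeta_0\psi,M')$ changes the right-hand side of (9) arbitrarily little.

It therefore suffices to treat one block, with $|h|\le2$, by a modification in an arbitrarily small neighbourhood of its carrier. We use a parameter $\varrho\to0$ and put $\sigma=\varrho^{1/2}$. Below, constants $C$ do not depend on $h$ or on the block, while constants in $O(\cdot)$ may. A term is *negligible* if it tends to zero in $L^1$.

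*Step 2: lattice sums.* Let $\wp$ be the Weierstrass function of $\Lambda=\mathbb Z+i\mathbb Z$. Choose $s\in\mathbb C$ with

$$\wp(s)=-\pi . \tag{10}$$

Put

$$S_1(z)=\sum_{z_j\in\varrho\Lambda}\varrho^2\chi_1(z_j)\,\frac{\zeta((z-z_j)/\sigma)}{z-z_j}.$$

Let $S_2$ be the same sum over $\varrho(\Lambda+s)$, and let $S=S_1+\overline{S_2}$.

Given $z$, let $z_j$ be a nearest point of the two lattices. Put $Z=z-z_j$ if $z_j$ belongs to the first lattice, and $Z=\overline{z-z_j}$ otherwise. Put also $r=|Z|$, $c=\chi_1(z_j)$ and $\xi=z/\varrho$. We claim that, uniformly off the lattices,

$$S=\varrho^2c/Z+O(\sigma),\qquad\Delta_zS=-4\pi\,\partial_{x_1}\chi_1+O(\sigma), \tag{11}$$

$$\partial S=-c\,(\wp(\xi)+\pi)+O(\sigma),\qquad\bar\partial S=-c\,\overline{(\wp(\xi-s)+\pi)}+O(\sigma). \tag{12}$$

The first formula follows by summing absolute values. Off the origin, $\bar\partial(\zeta(z)/z)$ agrees with a smooth compactly supported function of integral $-\pi$. So $\bar\partial S_1$ is a Riemann sum for a mollification of $-\pi\chi_1$ at scale $\sigma$. By Poisson summation, the error of this Riemann sum is smaller in $C^1$ than every power of $\varrho/\sigma=\sigma$. Hence $\bar\partial S_1=-\pi\chi_1+O(\sigma)$ in $C^1$.

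Next,
$$\partial S_1=\sum_{l\in\Lambda}\chi_1(\varrho l)\,e(\xi-l),\qquad e(\xi)=\partial\big(\zeta(\sigma\xi)/\xi\big).$$
The kernel satisfies $e(i\xi)=-e(\xi)$ and $|\nabla e|\le C|\xi|^{-3}$, and it equals $-\xi^{-2}$ for $|\xi|\le1/(2\sigma)$. Translate so that $0$ is the point of $\Lambda$ nearest to $\xi$. Freezing the coefficient $\chi_1$ there causes an error $O(\sigma)$. By symmetry, $\sum_{l\ne0}e(-l)=0$, and so

$$\sum_le(\xi-l)=e(\xi)+\sum_{l\ne0}\big(e(\xi-l)-e(-l)\big)=-\wp(\xi)+O(\sigma).$$

The same computations for $S_2$ complete the proof of (11) and (12).

By (10) and the evenness of $\wp$, each factor of

$$H(\xi)=(\wp(\xi)+\pi)\,\overline{(\wp(\xi-s)+\pi)}$$

vanishes at the pole of the other. Thus $H\in L^q(\mathbb C/\Lambda)$ for $q<2$.

Moreover, $H$ has mean zero. To see this, let $E_0(\xi)$ be the Weierstrass zeta function minus $\pi\bar\xi$, which is $\Lambda$-periodic. Put $E(\xi)=E_0(\xi)+\overline{E_0(\xi-s)}$. Off the poles,
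$$H=\partial E\,\bar\partial E=\partial(E\,\bar\partial E).$$
Near $0$, the function $E\,\bar\partial E$ is bounded. Near $s$ we have $E=F+O(|\xi-s|^2)$, with $F$ antimeromorphic and the remainder holomorphic. There $E\,\bar\partial E=\bar\partial(F^2/2)+O(1)$. Both boundary terms in Stokes' formula therefore tend to zero.

Hence there is a periodic $\theta$ with $\Delta\theta=-H$. It lies in $W^{2,q}$ for all $q<2$, so it is bounded and belongs to $W^{1,2}$. It is smooth off the poles.

*Step 3: the first approximation.* Put

$$w=h+(\chi_2(t)+\varrho)S(z),\qquad V_0=\omega\circ w,\qquad\delta=\varrho^2c\,(\chi_2+\varrho).$$

Since $\chi_2+\varrho>0$, the map $w$ is smooth into the Riemann sphere. By (11),
$$w=h+\delta/Z+O(\sigma),\qquad\langle w\rangle:=1+|w|\ge\tfrac14(1+\delta/r).$$
We also have $\delta=O(\varrho^2)$ and $|\nabla\chi_2|^2=O(\chi_2)$. Integration over the discs $r\le C\varrho$ gives

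$$\int\frac{\delta}{(r+\delta)^2}\,dx=O(|\log\varrho|),\qquad\limsup_{\varrho\to0}\int\frac{|\nabla h|\,\delta^2}{(r+\delta)^3}\,dx\le C\int\chi|\nabla h|\,dx . \tag{13}$$

Write $\omega'=\partial_w\omega$ and $B=P(\omega)\partial^2_w\omega$. Smoothness of $\omega$ at infinity gives $|\omega'(w)|\le C\langle w\rangle^{-2}$ and $|B(w)|\le C\langle w\rangle^{-3}$. Harmonicity of $\omega$ gives

$$\tau(V_0)=2\operatorname{Re}\big[\omega'(w)\Delta w+B(w)\,\nabla w\cdot\nabla w\big].$$

In our coordinates,

$$\Delta w=\Delta h+(\chi_2+\varrho)\Delta_zS+\varrho\,\Delta d\;\partial_{\operatorname{Im}z}S+S\Delta\chi_2,$$

$$\nabla w\cdot\nabla w=|\nabla h|^2+2\nabla h\cdot\nabla(w-h)+4(\chi_2+\varrho)^2\,\partial S\,\bar\partial S+S^2|\nabla\chi_2|^2 .$$

The function $S$ is negligible, and so is $\langle w\rangle^{-3}|S|^2|\nabla\chi_2|^2=O(|S|)$. The integral of $\varrho\langle w\rangle^{-2}|\nabla S|$ is $O(\varrho|\log\varrho|)$, by the computation in (13) with $\varrho^3c$ in place of $\delta$. The errors $O(\sigma)$ in (12) contribute negligible terms, again by (13). With $b=\nabla h\cdot\nabla Z$, we obtain

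$$\tau(V_0)=8\chi^2\operatorname{Re}[B(w)H(\xi)]-4\operatorname{Re}\big[B(w)\,b\,\delta/Z^2\big]+\mathcal R, \tag{14}$$

where, up to negligible terms,
$$|\mathcal R|\le C\big(|\Delta h+\operatorname{div}M|+|\nabla h|^2+\chi|\nabla h|\big).$$
Similarly, $|\nabla V_0|$ is at most $C\delta/(r+\delta)^2$ plus a function bounded in $L^2$.

*Step 4: two correctors.* Let $\theta_\varrho$ be $\theta$ multiplied by the cutoffs $1-\eta_{\varrho^{1/4}}$ centred at its two poles. By (5), $\theta_\varrho$ is bounded in $L^\infty\cap W^{1,2}$, and $\Delta\theta_\varrho\to-H$ in $L^1(\mathbb C/\Lambda)$. Put

$$G_1=8\varrho^2\chi^2\operatorname{Re}\big[B(h)\,\theta_\varrho(z/\varrho)\big].$$

The functions $H(z/\varrho)$ are equi-integrable, and $w\to h$ in measure. Hence $P(V_0)\Delta G_1$ cancels the first term of (14) up to a negligible term. Also $G_1=O(\varrho^2)$ and $\|\nabla G_1\|_{L^2}=O(\varrho)$. On the support of $G_1$ we have $r\ge\varrho^{3/2}$, so the integral of $|\nabla V_0|^2$ over this support is $O(1/\varrho)$.

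Fix $c_0>0$ such that the discs of radius $c_0$ about the points of $\Lambda\cup(\Lambda+s)$ are disjoint. Put

$$G_2=-\zeta\Big(\frac Z{c_0\varrho}\Big)\operatorname{Re}\Big[B(h)\,b\,\frac{\delta\bar Z^2}{r^2+\delta^2}\Big].$$

This function is smooth, because $\delta$ is either positive or identically zero for each $z_j$. It satisfies
$$|G_2|\le C|b|\delta,\qquad|\nabla G_2|\le C|b|\,\frac{\delta}{r+\delta}+O(\varrho^2).$$
Since $|\nabla\delta|^2=O(\varrho^2\delta)$, the terms of $\Delta G_2$ containing $\Delta d$ or derivatives of $B(h)b$ or $\delta$ are $O(\varrho^2+\delta/(r+\delta))$. They are negligible. For $r\ge\delta$,

$$\Delta_Z\frac{\bar Z^2}{r^2+\delta^2}=-\frac4{Z^2}+\mathcal R',\qquad|\mathcal R'|\le\frac{C\delta^2}{r^4},\qquad|P(V_0)B(h)-B(w)|\le\frac{C\delta}r+O(\sigma).$$

For $r\le\delta$, both the main part of $\Delta G_2$ and the second term of (14) are bounded by $C|b|/\delta$. Up to negligible terms, therefore,

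$$\big|P(V_0)\Delta G_2-4\operatorname{Re}[B(w)b\delta/Z^2]\big|\le C|\nabla h|\Big(\chi+\frac{\delta^2}{(r+\delta)^3}\Big).$$

Set $V=\Pi(V_0+G)$ with $G=G_1+G_2$, and apply (3). The functions $\tau(V_0)$ and $\Delta G$ are $O(|\log\varrho|)$ in $L^1$, whereas $G=O(\varrho^2)$ and $\nabla G\to0$ in $L^2$. The terms $|G_1||\nabla V_0|^2$ and $|\nabla G_1||\nabla V_0|$ are negligible by the bounds on $G_1$. What remains on the right-hand side of (3) is
$$|G_2||\nabla V_0|^2+|\nabla G_2||\nabla V_0|\le C|\nabla h|\frac{\delta^2}{(r+\delta)^3}+\text{negligible terms}.$$
Now (13) gives (9) for small $\varrho$. ∎

We apply this to cells. A *terminal* of a cell $U$, of *type* $\omega$ and *strength* $\kappa\in\mathbb R$, is a closed ball on which $U=\omega\circ h$, where:

- $\omega$ is a parametrized harmonic sphere;
- $h$ is smooth and radial, takes values in $[-1,1]$, and vanishes near the centre;
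- $\Delta h$ has one sign, vanishes near the boundary of the ball, and has integral $\kappa$.

A *marked cell* is a cell together with finitely many disjoint terminals $B_i$. Its *balance* and *reduced cost* are

$$\beta(U)=\sum_i\kappa_i[\omega_i],\qquad c(U)=\int_{\mathbb R^n\setminus\bigcup B_i}|\tau(U)|+\sum_iC_{\omega_i}|\kappa_i|\max_{B_i}|h_i| .$$

The balance lies in the free real vector space $\mathcal T$ generated by all parametrized harmonic spheres. Operations (O1)–(O4) extend to marked cells when $R$ is large. Under (O1), both $\beta$ and $c$ scale like the charge.

**5.2 Proposition.** *Let $N$ be simply connected. If a marked cell $U$ has charge $v$ and $\beta(U)=0$, then $\Phi(v)\le c(U)$.*

*Proof.* For each type, join the centres of its terminals into a chain by smooth embedded arcs. As $n\ge3$, the arcs can be chosen disjoint except for common endpoints, and avoiding all other centres.

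Consider an arc of type $\omega$, with parameter $t$. Along it, $U$ is a loop $l(t)$ that equals $q=\omega(0)$ near both ends. Choose a smooth homotopy $l_s(t)$ from $l$ to $q$, equal to $q$ for $t$ near the ends. In a tubular neighbourhood, with $r$ the distance to the arc, replace $U$ by

$$\Pi\big(l_{\eta_\delta(r)}(t)+(1-\eta_\delta(r))(U-l(t))\big).$$

Do this for all arcs. The resulting cell $U'$ differs from $U$ only in a union $T_\delta$ of closed tubes of radius $\delta$, which stay a fixed distance from the centres. By (2) and (5), $\int_{T_\delta}|\tau(U')|\to0$.

Fix a type $\omega$. Now $U'=\omega(0)$ on a connected open neighbourhood $O'$ of its chain. We take $O'$ inside the union of the tubes of this type and of balls about its centres on which the $h_i$ vanish. Let $O$ be the union of $O'$ and the sets $\operatorname{int}B_i\setminus T_\delta$ of this type. On $O$ we have $U'=\omega\circ h$, where $h=0$ on $O'$ and $h=h_i$ elsewhere. The sets $O$ of different types can be taken disjoint.

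Let $\rho_i\ge0$ be radial bumps of integral one at the centres, supported in $O'$ and independent of $\delta$. The field
$$M_i=\nabla(\kappa_i\Gamma*\rho_i-h_i)$$
has compact support in the interior of $B_i$. Where $\nabla h_i\ne0$, we have $|M_i|+|\nabla h_i|=|\kappa_i||\nabla\Gamma|$, with $\Gamma$ centred in $B_i$. Hence

$$\int_{B_i}|\nabla h_i|^2+|M_i||\nabla h_i|=|\kappa_i|\max|h_i| .$$

Cut $M_i$ off near $T_\delta$, at scale $\delta$. This changes its divergence by $O(\delta^{n-2})$ in $L^1$.

The strengths of type $\omega$ sum to zero and $O'$ is connected. So there is $M_0\in C_c^\infty(O';\mathbb R^n)$ with $\operatorname{div}M_0=-\sum\kappa_i\rho_i$. Let $M$ be the sum of $M_0$ and the truncated fields $M_i$. Then $\int_O|\Delta h+\operatorname{div}M|=O(\delta^{n-2})$, and $\nabla h=0$ on the support of $M_0$.

Apply Proposition 5.1 for each type. We obtain cells with charge $v$ and $\int|\tau|\le c(U)+o(1)$. ∎

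## 6 Identification of the relaxed cost

**6.1 Proposition.** *If $N$ is simply connected and satisfies (H), then $\Phi=\Phi_{\mathcal K}$ on $TN$.*

*Proof.* For $X\in\mathcal K$ and a cell $U$ with charge $v\in T_pN$, the divergence theorem gives $\int X(U)\cdot\tau(U)=X(p)\cdot v$. Hence $\Phi\ge\Phi_{\mathcal K}$. For the converse, fix $v_0\in T_{p_0}N$. We construct $X\in\mathcal K$ with $\|X\|\le1$ and $X(p_0)\cdot v_0=\Phi(v_0)$.

*Step 1: a multiplier.* For $(v,\beta)\in T_{p_0}N\times\mathcal T$, let $\hat\Phi(v,\beta)$ be the infimum of $c(U)$ over marked cells with charge $v$ and balance $\beta$. Such cells exist, because any terminal extends to a smooth map equal to $p_0$ outside a ball, and we can use (O3). Thus $\hat\Phi$ is finite and sublinear. By Proposition 5.2, $\hat\Phi(v,0)=\Phi(v)$.

The Hahn–Banach theorem gives $\alpha\in T_{p_0}N$ and a linear functional $\mathcal L$ on $\mathcal T$ such that

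$$\hat\Phi(v,\beta)+\mathcal L(\beta)\ge\alpha\cdot v\quad\text{for all }(v,\beta),\qquad\alpha\cdot v_0=\Phi(v_0).$$

For every $v\in TN$, define

$$\Psi(v)=\inf\{c(U)+\mathcal L(\beta(U));\ U\text{ is a marked cell with charge }v\}\in[-\infty,|v|].$$

By (O1)–(O3), $\Psi$ is upper semicontinuous, and it is positively homogeneous and subadditive on each fibre. It is finite on $T_{p_0}N$, and $\Psi(v_0)=\Phi(v_0)$. Moreover,

$$\Psi(v)\le\int\Psi(\tau(U))\,dx\qquad\text{for every cell }U\text{ with charge }v. \tag{15}$$

To prove (15), repeat the proof of Proposition 4.1 with $y=U$ on a large ball, inserting marked cells. By the last assertion of Lemma 4.3, their terminals are reproduced exactly. Inserting $U_0$ in a ball $B$ thus contributes at most $|B|\big(c(U_0)+\mathcal L(\beta(U_0))+\varepsilon\big)$. This proves (15) with $\max(\Psi,-k|\cdot|)$ on the right, and we let $k\to\infty$.

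*Step 2: $\Psi$ is a continuous first integral of the geodesic flow.* Apply (15) to the cell (8), with $\rho$ concentrating on the sphere $\{\Gamma=-t\}$. Then $\Gamma*\rho\to-t$ uniformly on the support of $\rho$. Upper semicontinuity gives

$$\Psi(\phi_tv)\le\Psi(v)\qquad\text{for }t\ge0. \tag{16}$$

If $\Psi$ took the value $-\infty$, it would do so on a whole fibre, by subadditivity. By (16) it would then do so over $p_0$. Therefore $\Psi$ is finite, and it is $1$-Lipschitz on each fibre.

The flow preserves the finite Liouville measure on each set $\{|v|\le R\}$. So equality holds in (16) almost everywhere. By monotonicity in $t$, the set $\mathcal G$ of vectors along whose whole orbit $\Psi$ is constant has full measure, and is dense.

Let $v_k\in\mathcal G$ converge to $v$, and fix a small $t>0$. Join the base point of $v$ to that of $\phi_tv_k$ by the short geodesic of duration $t$. Its initial velocity tends to $v$, and its final velocity differs from $\phi_tv_k$ by $o(1)$. By (16) and the Lipschitz bound,
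$$\Psi(v_k)=\Psi(\phi_tv_k)\le\Psi(v)+o(1).$$
Joining the base point of $\phi_{-t}v_k$ to that of $v$ gives the opposite inequality. Hence $\Psi$ is everywhere equal to its limit along $\mathcal G$. It follows that $\Psi$ is continuous and invariant.

Consequently,
$$\mathcal D_\Psi=\{v\in TN;\ \Psi(v)+\Psi(-v)=0\}$$
is closed and invariant, and its fibres are linear subspaces. The next three steps show that it also has property 3 of $\mathcal D$.

*Step 3: tangent vectors.* A nonzero vector $b$ in the range of $d\omega$ equals $\partial_{\operatorname{Re}z}\omega(0)$ after a Möbius reparametrization. Let $\rho\ge0$ be smooth and radial, with integral one and support in $\{R/2<|x|<R\}$. Put
$$h=\pm\big(\Gamma*\rho-(\Gamma*\rho)(0)\big).$$
For large $R$, the map $\omega\circ h$ is a marked cell with the single terminal $\bar B_R$ and balance $\pm[\omega]$. Its reduced cost is $O(R^{2-n})$, and its charge tends to $\pm b$. Thus $\Psi(\pm b)\le\pm\mathcal L([\omega])$, and $b\in\mathcal D_\Psi$.

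*Step 4: a planar inequality.* Let $\gamma$ be a geodesic. Let $V:\mathbb R^2\to N$ be smooth, with $V(\xi)=\gamma(\frac1{2\pi}\log|\xi|)$ for $|\xi|\ge R$. We claim that

$$\Psi(\gamma'(0))\le\int_{\mathbb R^2}\Psi(\tau(V))\,d\xi . \tag{17}$$

Choose a radial $\rho\in C_c^\infty(B_R)$ of integral one in the plane, and put $h_\infty=\rho*\frac1{2\pi}\log|\cdot|$. For $x=(x',x_n)\in\mathbb R^n$ and large $k$, let
$$\xi=(|x'|-k,\,x_n),\qquad\rho_k(x)=\rho(\xi),\qquad h_k=\Gamma*\rho_k+c_k,$$
where $c_k$ is chosen so that $h_k=h_\infty(0)$ at $\xi=0$.

A ball of radius $s\ge1$ carries $|\rho_k|$-mass $O(s^{n-2})$. So points at distance more than $s$ contribute $O(1/s)$ to $\nabla\Gamma*\rho_k$, uniformly in $k$. The same holds for the derivatives of $\rho_k$. It follows that $h_k\to h_\infty$ in $C^2_{\rm loc}$, as functions of $\xi$.

Define $U_k=V(\xi)$ for $|\xi|\le R$, and
$$U_k=\gamma\big(h_k+\zeta(\xi/4R)(h_\infty-h_k)\big)$$
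elsewhere. This is a cell with charge $m_k\gamma'(c_k)$, where $m_k=\int\rho_k\sim|S^{n-2}|k^{n-2}$. Its tension vanishes for $|\xi|\ge4R$ and converges uniformly to $\tau(V)$ elsewhere. By invariance, $\Psi(\gamma'(c_k))=\Psi(\gamma'(0))$. Dividing (15) by $m_k$ gives (17).

*Step 5: vectors orthogonal to normal Jacobi fields.* Let $p=\omega(0)$, and let $v\in T_pN$ be orthogonal to $J(0)$ for every normal Jacobi field $J$. The space of Jacobi fields has finite dimension. The normal ones are exactly those annihilated by all functionals $J\mapsto\int_{S^2}d\omega(Y)\cdot J$, where $Y$ is a smooth vector field. Hence there is $f=d\omega(Y)$ such that
$$\int_{S^2}f\cdot J=v\cdot J(0)\qquad\text{for all Jacobi fields }J.$$
By the Fredholm alternative we can solve $L_\omega\varphi=f-v\delta_0$.

Put $t(z)=-\frac1{2\pi}\log|z|$. The covariant derivative of $P(\omega)v$ vanishes at $0$. So $L_\omega$ maps $\varphi-\zeta\,t\,P(\omega)v$ to a function that is $O(|t|)$ near $0$. This difference therefore belongs to $W^{2,q}$ for all $q<\infty$, and hence to $C^1$. Near $0$ we obtain, with $\varphi_0\in T_pN$,

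$$\varphi=tv+\varphi_0+e,\qquad|e|\le C|z|\,t,\quad|\nabla e|\le Ct,\quad|\Delta e|\le C/|z| .$$

Let $\gamma_\varepsilon$ be the geodesic starting at $p_\varepsilon=\Pi(p+\varepsilon\varphi_0)$ with velocity $\varepsilon P(p_\varepsilon)v$. With $\delta=\varepsilon^2$, define

$$V_\varepsilon=\Pi\Big(\zeta(z/2\delta)\,\gamma_\varepsilon(t(z))+\big(1-\zeta(z/2\delta)\big)(\omega+\varepsilon\varphi)\Big)\qquad\text{on }S^2\setminus\{0\}.$$

This map is harmonic for $|z|\le\delta$. For $|z|\ge2\delta$, Taylor expansion of (2) gives
$$|\tau(V_\varepsilon)-\varepsilon f|\le C\varepsilon^2\big(|\varphi|^2+|\nabla\varphi|^2+|\varphi||\Delta\varphi|\big),$$
whose integral is $O(\varepsilon^2|\log\varepsilon|)$.

On the remaining annulus, both $\gamma_\varepsilon(t)$ and $\omega+\varepsilon\varphi$ differ from the harmonic function $p+\varepsilon\varphi_0+\varepsilon tv$ by terms $E$ with
$$|E|+\delta|\nabla E|+\delta^2|\Delta E|\le C\varepsilon^2\log^2\varepsilon .$$
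By (2), the integral of $|\tau(V_\varepsilon)|$ over the annulus is $O(\varepsilon^2\log^2\varepsilon)$.

Thus $\tau(V_\varepsilon)/\varepsilon\to f$ in $L^1$, and $V_\varepsilon\to\omega$ pointwise. In two dimensions, the product of the tension and the area element is conformally invariant. Apply (17) in the coordinate $\xi=1/z$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
$$\Psi(v)\le\int_{S^2}\Psi(f).$$
Add the same inequality for $(-v,-f)$ and use Step 3. We get $v\in\mathcal D_\Psi$.

*Step 6: conclusion.* By (H), $\mathcal D_\Psi=TN$. So $\Psi$ is linear on each fibre, that is, $\Psi(v)=X(p)\cdot v$ with $|X|\le1$. Invariance gives, for nearby points $p$ and $q$,

$$X(p)\cdot\exp_p^{-1}q=-X(q)\cdot\exp_q^{-1}p .$$

Fix $m$ points $q$ for which the vectors $\exp_p^{-1}q$ form a basis. These identities then show that $X$ is smooth near $p$. Since $X\cdot\gamma'$ is constant along every geodesic, $X$ is a Killing field. Finally, $X(p_0)\cdot v_0=\Psi(v_0)=\Phi(v_0)$. ∎

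*Proof of Theorem 3.1.* Suppose that $y_k\rightharpoonup y$ and that $\tau(y_k)$ is bounded in $L^1$. Then $\Delta y_k$ is bounded in $L^1$, so $y\in\mathcal Y$. Also $j(y_k)\rightharpoonup j(y)$ in $L^2$. By (4) and lower semicontinuity of the total variation,
$$|\operatorname{div}j(y)|(\Omega)\le\liminf\int|\tau(y_k)|.$$

Conversely, let $y\in\mathcal Y$ and $\varepsilon>0$. By Proposition 6.1, the upper semicontinuous functions $\Phi_\lambda-\Phi_{\mathcal K}$ decrease to zero on the compact unit tangent bundle. Dini's theorem gives $\lambda>0$ with $\Phi_\lambda\le\Phi_{\mathcal K}+\varepsilon|\cdot|$.

Apply Proposition 4.1, with this $\lambda$ and tolerance $1/k$, to the maps $y_k$ of Proposition 4.2. The resulting maps are bounded in $W^{1,2}$ and converge to $y$ in $L^2$. Hence
$$\bar I(y)\le|\operatorname{div}j(y)|(\Omega)+\varepsilon|\tau(y)|(\Omega).\qquad∎$$

**6.2 Proposition.** *If $\Phi(v)\le\frac12|v|$ on $TN$, then $N$ is flexible, and the approximating maps can be chosen to satisfy (6).*

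*Proof.* Weak limits of weakly harmonic maps lie in $\mathcal Y$ by (7). For the converse, Dini's theorem gives $\lambda>0$ with $\Phi_\lambda\le\frac23|\cdot|$. Given $y^0\in\mathcal Y^1$ and $\varepsilon>0$, Proposition 4.1 yields maps $y^i$ with

$$\int|\tau(y^{i+1})|+\lambda|\nabla(y^{i+1}-y^i)|^2\le\frac34\int|\tau(y^i)|,\qquad\|y^{i+1}-y^i\|_{L^2}\le2^{-i-1}\varepsilon .$$

If some $y^i$ is weakly harmonic, we keep it from then on. The sequence converges strongly in $W^{1,2}$ to a map $y^\infty$, and $\tau(y^i)\to0$ in $L^1$. Hence $y^\infty$ is weakly harmonic. Moreover, $y^\infty-y^0\in W_0^{1,2}$ and

$$\|y^\infty-y^0\|_{L^2}\le\varepsilon,\qquad\int|\nabla(y^\infty-y^0)|^2\le\frac C\lambda\int|\tau(y^0)|.$$

If $y\in\mathcal Y$ is not already weakly harmonic, apply this with $\varepsilon=1/k$ to the maps of Proposition 4.2, for large $k$. ∎

*Proof of Theorem 3.2.* If $\mathcal K=\{0\}$, combine Propositions 6.1 and 6.2.

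If $0\ne X\in\mathcal K$, choose a geodesic $\gamma$ with $X\cdot\gamma'\ne0$, and put $y=\gamma(|x|^2)$. Then $\tau(y)=2n\gamma'$, so $\operatorname{div}j(y)\ne0$. But every weak limit of weakly harmonic maps has a divergence-free Noether current. ∎

*Proof of Corollary 3.4.* If $N$ is homogeneous, Killing fields span every tangent space, and (4) gives the first claim. Otherwise there is a nonconstant geodesic $\gamma$ orthogonal to all Killing fields. The map $y=\gamma(|x|^2)$ is then not harmonic, but $\bar I(y)=0$. In particular, lower semicontinuity fails. A homogeneous metric on $S^2$ is round, and Example 1.1 applies to it. ∎

## 7 Illustrative examples

This section proves Theorem 3.3. Call $p\in N$ *full* if $T_pN\subset\mathcal D$.

**7.1 Lemma.** *Condition (H) holds in each of the following cases.*

1. *All points of a nonempty open set are full.*
2. *There are $p\in N$ and full points $q_1,\dots,q_m$, within the injectivity radius of $p$, such that the vectors $\exp_p^{-1}q_i$ are linearly independent.*

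*Proof.* Let $W$ be a nonempty open set of full points. For any $p$, the set $\exp_p^{-1}(W)$ is nonempty and open. By invariance it lies in the subspace $\mathcal D\cap T_pN$, so $p$ is full. In the second case, the independence persists for all points near $p$, and these points are therefore full. ∎

*(a) The two-sphere.* By uniformization there is a conformal diffeomorphism $S^2\to N$. It is harmonic, so every point is full.

*(b) Ellipsoids.* Let $N=\{\sum_{i=0}^my_i^2/a_i^2=1\}$. Its intersections with the three-dimensional coordinate subspaces are totally geodesic. Conformally parametrized, they are harmonic spheres. At a point of the ellipse in the $(y_0,y_i)$-plane, the tangent planes of the spheres with coordinates $(y_0,y_i,y_j)$ span the tangent space. So all points of these ellipses are full. Apply Lemma 7.1 with $p=(a_0,0,\dots,0)$ and with $q_i\ne p$ near $p$ on the $i$-th ellipse.

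By the classical rigidity of closed hypersurfaces of positive curvature, every isometry of $N$ is the restriction of a Euclidean isometry. Thus an ellipsoid of dimension $m\ge2$ is flexible if and only if its axes are pairwise different. This also justifies Examples 1.2 and 1.3.

*(c) Kähler targets.* Holomorphic spheres are harmonic for every Kähler metric. In $\mathbb CP^k$, every vector is tangent to a line. A rationally connected projective manifold contains a very free rational curve. The one-jets at a point of the deformations of such a curve fill an open subset of $TN$ [12, II.3, IV.3]. So Lemma 7.1 applies.

*(d) Three-manifolds.* For a Jacobi field $J$, the first variation $2\,\omega_z\cdot J_z\,dz^2$ of the Hopf differential is holomorphic on $S^2$, hence zero. If $J$ is normal, it follows that $J\cdot\omega_{zz}=0$. When $m=3$, this forces $J=0$ at every immersed point where the second fundamental form is nonzero. So a piece of surface consists of full points. Apply Lemma 7.1 with $p$ close to this piece, on a normal to it.

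*Generic metrics: openness.* Suppose that $\Phi=0$ for a metric $g$. By Dini's theorem there is $\lambda>0$ such that every $v\ne0$ is the charge of a cell with
$$\int|\tau_g(U)|+\lambda|\nabla U|^2\le\tfrac14|v| .$$
For a nearby metric $g'$,
$$|\tau_{g'}(U)-\tau_g(U)|\le C\|g'-g\|_{C^1}|\nabla U|^2 .$$
So Proposition 6.2 applies to all metrics in a $C^1$ neighbourhood of $g$.

*Generic metrics: density.* By Proposition 6.1, it remains to approximate any metric on a simply connected $N$ by metrics satisfying (H) and $\mathcal K=\{0\}$. We use the fact that every metric on a ball of dimension at least two is a $C^\infty$ limit of metrics with no nonzero Killing field on that ball [13]. For $m=2$, this and (a) suffice. Let $m\ge3$, and choose a harmonic sphere $\omega$.

Among the points of $\omega(S^2)$ that are not images of branch points, take one with the least number of preimages. By minimality, all local sheets through this point coincide near it. Hence $\Sigma=\omega(S^2)\cap W$ is an embedded surface for a small neighbourhood $W$.

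As in [23], replace $g$ by
$$\big(1+\varepsilon\varphi\operatorname{dist}(\cdot,\Sigma)^2\big)g,$$
where $0\le\varphi\in C_c^\infty(W)$ does not vanish identically on $\Sigma$. The map $\omega$ remains harmonic. Its Jacobi operator becomes $L_\omega-\varepsilon T$, where $T$ is $\varphi(\omega)|d\omega|^2$ times the normal projection.

For small $\varepsilon>0$, the kernel of this operator equals $K_0=\ker L_\omega\cap\ker T$. Otherwise there would be unit elements $J_\varepsilon\perp K_0$ of these kernels, along a sequence $\varepsilon\to0$. By elliptic estimates, a subsequence would converge to a unit element $J\in\ker L_\omega$ with $J\perp K_0$. Self-adjointness gives $\int TJ_\varepsilon\cdot J=0$. Since $T\ge0$, this implies $TJ=0$, a contradiction.

Therefore all normal Jacobi fields vanish over $\Sigma'=\Sigma\cap\{\varphi>0\}$, and the points of $\Sigma'$ are full. They remain full under any change of the metric supported away from $\omega(S^2)$.

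Choose $p\notin\omega(S^2)$ close to $\Sigma'$. Choose nearby points $q_1,\dots,q_m\in\Sigma'$ such that the short geodesics from $p$ to them have different initial directions. On the $i$-th geodesic, centre a small ball that avoids $p$, $\omega(S^2)$ and the other geodesics.

Multiply the metric by $(1+t\psi)^2$, with $\psi$ supported in this ball and vanishing on the geodesic. The derivative at $t=0$ of $\nabla\operatorname{dist}(\cdot,q_i)(p)\cdot e$ is $\int\nabla\psi\cdot J_e\,ds$. Here $J_e$ is the Jacobi field along the geodesic with value $e$ at $p$ and value zero at $q_i$. Since the geodesic has no conjugate points, suitable functions $\psi$ turn its initial direction in any prescribed way, to first order. The $m$ directions can be varied separately. So an arbitrarily small perturbation makes them linearly independent, and Lemma 7.1 gives (H).

Finally, make a small perturbation in a ball away from $\omega(S^2)$ and from these geodesics, so that a smaller ball carries no nonzero Killing field. Condition (H) is preserved. A Killing field that vanishes on a ball vanishes on $N$, so $\mathcal K=\{0\}$. This completes the proof of Theorem 3.3. ∎
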